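# All Polynomial Optimality Constraints for the Cone of Positive Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P_{2n+1}$ be the cone of univariate polynomials of degree at most $2n$ that are nonnegative on $\mathbb R$. The complementary pairs of this cone and its dual are known to satisfy exactly four linearly independent bilinear identities. We determine the polynomial identities of every degree. For $n\ge2$ they form an ideal minimally generated by the four bilinear forms and $4n$ explicit cubics, and we give a formula for the number of independent identities in each bidegree. This proves one conjecture of Rudolf, Noyan and Alizadeh on cubic constraints, and disproves and corrects another. The results carry over to nonnegative trigonometric polynomials. For polynomials of degree at most $d\ge 1$ that are nonnegative on a half-line or a finite interval, we show that two bilinear forms and $2d$ cubics generate all identities.

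## Introduction

For a proper cone $\mathcal K$ with dual $\mathcal K^*$, consider the set of complementary pairs
$$\mathcal C(\mathcal K)=\{(\mathbf p,\mathbf c):\mathbf p\in\mathcal K,\ \mathbf c\in\mathcal K^*,\ \mathbf p^T\mathbf c=0\}.$$
Primal-dual methods need equations for this set. We call any real polynomial vanishing on it an *optimality constraint*. These polynomials form an ideal $\mathcal I(\mathcal K)$.

Rudolf, Noyan and Alizadeh [10] proved that the bilinear part of $\mathcal I(\mathcal P_{2n+1})$ has dimension four. With Papp [11] they also settled the bilinear question for intervals, half-lines and trigonometric polynomials. Gowda and Tao [5] identified the bilinear constraints of any proper cone with the Lie algebra of its automorphism group.

Less is known in higher degree. The report [10] gives $2n+3$ cubic constraints of Type I (linear in $\mathbf p$, quadratic in $\mathbf c$). It conjectures that, modulo the bilinear constraints, these span all cubic constraints of Type I, and that there are none of Type II (quadratic in $\mathbf p$, linear in $\mathbf c$).

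We compute the whole ideal $\mathcal I(\mathcal P_{2n+1})$. The first conjecture is true. The second fails for every $n\ge 2$, since exactly $2n-3$ further cubics are needed. No generator of degree four or more is needed. The main theorem of [10] is the bidegree $(1,1)$ case of our counting formula.

Several ingredients come from elsewhere. The families of Section 1 parametrize conormal varieties of multiple root loci, which Lee and Sturmfels [9] study individually; our problem concerns the ideal of a union of them. The Type II cubics come from the Bézout matrix of $p$ and $p'$. Constraints linear in $\mathbf c$ are known in another language, as vector fields tangent to the discriminant [1, 3]. Our induction is modeled on the principal radical systems of Hochster and Eagon [6]. The auxiliary polynomials it uses were suggested by nilpotent Higgs fields [8] and their Hecke modifications, although the proofs do not use that theory. The new results are the completeness of the generating sets and the count in all bidegrees.

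Section 1 parametrizes the complementary pairs and encodes the proposed generators. Section 2 proves that they generate the ideal. Section 3 counts constraints and settles the two conjectures. Sections 4 and 5 treat intervals and trigonometric polynomials.

## Notation

We work in $R=\mathbb R[p_0,\dots,p_d,c_0,\dots,c_D]$ and put $\delta=D-d$, $n=\lfloor d/2\rfloor$. The case of interest is $d=D=2n$, but the induction needs others. We always assume $d,D\ge0$ and $\delta\ge-1$. Variables with indices out of range are zero unless stated otherwise. Bidegree $(u,v)$ means degree $u$ in $\mathbf p$ and $v$ in $\mathbf c$.

We write $p(t)=\sum p_it^i$, $\mathbf c(t)=(1,t,\dots,t^D)$ and $\mathbf e=(0,\dots,0,1)$. For a Laurent polynomial $g$ in $t$, the coefficient of $t^k$ is $g_k$, the polynomial part is $[g]_+$, the largest exponent is $\deg g$, and $\operatorname{Res}g=g_{-1}$.

We set
$$\operatorname{Bez}(g,h)(x,y)=\frac{g(x)h(y)-g(y)h(x)}{x-y}.$$
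The $R$-linear operator $L$ replaces each power $x^i$ of each auxiliary variable by $c_i$, including $i=0$. For example, in two variables $L(x^iy^j)=c_ic_j$.

Finally, let
$$a_k=\sum_i p_ic_{i+k},\qquad b_k=\sum_i i\,p_ic_{i+k},$$
$$T_m=\sum_{i,j<m}p_{i+j-m}c_ic_j-\sum_{i,j\ge m}p_{i+j-m}c_ic_j,\qquad Q_m=\sum_{i<m\le j}(j-i)\,p_ip_jc_{i+j-m}.$$
The $T_m$ are the cubics of [10, Proposition 7].

## 1 Complementary Pairs and Moment Vectors

### 1.1 Parametrization

**Definition 1** Let $X_{d,D}$ be the set of pairs
$$p(t)=h(t)\prod_{j=1}^r(t-t_j)^2,\qquad \mathbf c=\sum_{j=1}^r\lambda_j\mathbf c(t_j),\tag{1}$$
where $0\le r\le n$, the $t_j,\lambda_j$ are real, and $h$ is a real polynomial of degree at most $d-2r$. Let $I_{d,D}\subset R$ be its vanishing ideal.

This ideal is bihomogeneous. The set $X_{d,D}$ is a finite union of *families*, each the image of a real vector space under a polynomial map. We call a polynomial *generically nonzero* on such a union if it vanishes identically on none of the families. If $g$ is generically nonzero and $g\tilde g$ vanishes on the union, then so does $\tilde g$. For example, $p_0$ is generically nonzero on $X_{d,D}$.

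**Proposition 1** *The ideal $\mathcal I(\mathcal P_{2n+1})$ is the part of $I_{2n,2n}$ of positive degree in $\mathbf p$.*

**Proof:** Taking $h$ in the interior of its cone of nonnegative polynomials and all $\lambda_j>0$ gives complementary pairs for an open set of parameters in each family. So every constraint lies in $I_{2n,2n}$. It also vanishes on $\{0\}\times\mathcal P_{2n+1}^*$, hence whenever $\mathbf p=0$.

For the converse we show that a complementary pair with $p\neq0$ lies in the closure of $X_{2n,2n}$. By [7] (see [10, Corollary 1]), $\mathbf c=\lambda_0\mathbf e+\sum\lambda_j\mathbf c(t_j)$ with distinct $t_j$, $\lambda_j>0$ and $\lambda_0\ge0$. Complementarity makes each $t_j$ a root of $p$, necessarily multiple, and gives $\lambda_0p_{2n}=0$. If $\lambda_0=0$, the pair has the form (1). Otherwise $\deg p\le 2n-2$, and the pair is the limit as $\epsilon\to0$ of
$$\Big((1-\epsilon t)^2p,\ \lambda_0\epsilon^{2n}\mathbf c(1/\epsilon)+\sum\lambda_j\mathbf c(t_j)\Big)\in X_{2n,2n}.\qquad\blacksquare$$

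Let $\mathfrak h_n(c_0,\dots,c_D)$ be the ideal generated by the minors of size $n+1$ of the Hankel matrix $(c_{i+j})$, $0\le i\le n$, $0\le j\le D-n$. We let $\mathfrak h_{-1}$ be the unit ideal. The next result is classical; see [4, Section 4] and [2, Sections 1–2]. Its Hilbert series comes from the Eagon–Northcott resolution.

**Proposition 2** *For $D\ge2n\ge0$, the ideal of polynomials in $\mathbb R[c_0,\dots,c_D]$ vanishing on all vectors $\sum_{j=1}^n\lambda_j\mathbf c(t_j)$ is $\mathfrak h_n(c_0,\dots,c_D)$. The quotient ring has Hilbert series*
$$(1-y)^{-2n}\sum_{i=0}^n\binom{D-2n+i}{i}y^i.$$

### 1.2 Certificates for Complementarity

**Definition 2** Let $(\mathbf p,\mathbf c)$ have entries in a commutative $\mathbb R$-algebra, and put $f=\sum_{i=0}^Dc_it^{-i-1}$. For polynomials $B,C,W$ over that algebra, set
$$\beta=B-pf,\qquad\gamma=C-2Bf+pf^2,\qquad\omega=W-pf'.$$
We call $(B,C,W)$ a *certificate* if
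$$\deg\beta\le-\delta-2,\quad\deg\omega\le-\delta-3,\quad\deg\gamma\le-D-\delta-3,\quad pB'-p'B=pW,\tag{C1}$$
$$\deg\gamma\le-D-\delta-4,\qquad\deg\big(t\omega+(D+2)\beta\big)\le-\delta-3.\tag{C2}$$

We separate the two conditions because Section 4 uses only the first. Since $\beta,\gamma,\omega$ must have negative degree, the only candidate for a certificate is
$$B=[pf]_+,\qquad C=[pf^2]_+,\qquad W=[pf']_+.$$
From now on $B,C,W$ denote these elements of $R[t]$. In particular,
$$B_0=\sum_i p_{i+1}c_i,\qquad W_0=-\sum_i(i+1)p_{i+2}c_i,\qquad C_0=\sum_{i,j}p_{i+j+2}c_ic_j.\tag{2}$$

Let $J_{d,D}$ be the bihomogeneous ideal generated by the coefficients that (C1) and (C2) require to vanish. We omit the subscripts of $X,I,J$ when they are $d,D$.

**Proposition 3** *We have $J\subset I$. At the point (1), with $F=\sum_j\lambda_j/(t-t_j)$, we have $(B,C,W)=(pF,pF^2,pF')$.*

**Proof:** These three functions are polynomials and satisfy $pB'-p'B=pW$. At infinity $\varepsilon=F-f=O(t^{-D-2})$, and $t\varepsilon'+(D+2)\varepsilon=O(t^{-D-3})$. All the degree bounds follow from $(\beta,\gamma,\omega)=(p\varepsilon,p\varepsilon^2,p\varepsilon')$. ∎

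We now list the generators of $J$. First,
$$\beta=-\sum_{k\ge0}a_kt^{-k-1},\qquad\omega=\sum_{k\ge-1}\big(b_k+(k+1)a_k\big)t^{-k-2}.$$
So the conditions on $\beta$ and $\omega$ give
$$a_k\ (0\le k\le\delta),\qquad b_k\ (-1\le k\le\delta),\qquad d\,a_{\delta+1}-b_{\delta+1}.\tag{3}$$
Only the last of these uses (C2).

Next put $\Theta(k,m)=L\operatorname{Bez}(t^kp,t^m)$. For $0\le k\le\delta+1$ and $0\le m\le D+1$,
$$\Theta(k,m)=\Big(\sum_{i,j\ge m}-\sum_{i,j<m}\Big)p_{i+j+1-k-m}c_ic_j=\operatorname{Res}\,t^m\big(2[t^kpf]_+f-t^kpf^2\big).\tag{4}$$
Indeed, a monomial $t^\alpha$ of $t^kp$ contributes
$$\sum_{i+j=\alpha+m-1}(\mathbf 1_{i<\alpha}+\mathbf 1_{j<\alpha}-1)c_ic_j$$
to each of the three expressions. Modulo $a_0,\dots,a_\delta$ we have $[t^kpf]_+=t^kB$. Hence, in the same range,
$$\Theta(k,m)\equiv-\operatorname{Res}\,t^{k+m}\gamma\pmod{a_0,\dots,a_\delta}.\tag{5}$$
Thus the condition on $\gamma$ says that all these $\Theta(k,m)$ vanish, and one for each value of $k+m$ suffices. Only $k+m=D+\delta+2$ uses (C2).

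Finally, the coefficient of $t^k$ in $pB'-p'B-pW=p[p'f]_+-p'[pf]_+$ is
$$\sum_{i\le k}\sum_j j\,p_ip_jc_{i+j-k-2}-\sum_{i\le k+1}\sum_j i\,p_ip_jc_{i+j-k-2}=Q_{k+2}-p_{k+1}b_{-1}.\tag{6}$$
To see the equality, extend the first sum to $i=k+1$, which adds $p_{k+1}b_{-1}$. The terms with $i,j\le k+1$ then cancel.

## 2 Main Results

**Theorem 1** *For $n\ge1$ the ideal $\mathcal I(\mathcal P_{2n+1})$ is generated by*

1. *the bilinear forms $a_0,\ b_0,\ b_{-1},\ 2n\,a_1-b_1$;*
2. *the cubics $T_m$, $-1\le m\le2n+1$;*
3. *the cubics $Q_m$, $2\le m\le2n-2$.*

We derive this from a statement better suited to induction.

**Theorem 2** *For $D\ge d\ge0$, the ideals $I_{d,D}$ and $J_{d,D}$ agree in every bidegree $(u,v)$ with $u\ge1$.*

The induction passes to polynomials divisible by $t$, $t^2$ or $t^4$. Define
$$K_1=(p_0,B_0,W_0,C_0),\qquad K_2=(p_0,p_1,B_0,B_1+W_0),$$
$$K_4=(p_0,p_1,p_2,p_3,B_0,B_1,W_0,2B_2+W_1).$$
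For $\ell\in\{1,2,4\}$ with $\ell\le d$, put $s=\lfloor\ell/2\rfloor$, $\hat p_i=p_{i+\ell}$, $\hat c_i=c_{i+s}$, and
$$Y_\ell=\{(\mathbf p,\mathbf c):p_0=\dots=p_{\ell-1}=0,\ (\hat{\mathbf p},\hat{\mathbf c})\in X_{d-\ell,D-s}\}.$$
The coordinates $c_0,\dots,c_{s-1}$ are free on $Y_\ell$. We set $Y_4=\emptyset$ if $d<4$. In the following four lemmas $d\ge2$.

**Lemma 1** *For $\ell\le d$, the ideal $J_{d-\ell,D-s}$, written in the variables $\hat{\mathbf p},\hat{\mathbf c}$, is contained in $J+K_\ell$.*

**Proof:** It suffices to give a certificate for $(\hat{\mathbf p},\hat{\mathbf c})$ over $R/(J+K_\ell)$.

For $\ell=1$, divide $p,B,C,W$ by $t$. This preserves the differential identity and lowers all degrees by one, as required.

For $\ell=2$ we have $\hat p=p/t^2$ and $\hat f=tf-c_0$. Take
$$\hat B=B/t-c_0\hat p,\qquad\hat C=C-2c_0B/t+c_0^2\hat p,\qquad\hat W=(B+tW)/t^2.$$
These are polynomials modulo $K_2$. Substitution gives
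$$\hat\beta=\beta/t,\quad\hat\gamma=\gamma,\quad\hat\omega=(\beta+t\omega)/t^2,\quad t\hat\omega+(D+1)\hat\beta=\big(t\omega+(D+2)\beta\big)/t.$$
As $\hat\delta=\delta+1$ and $\hat D=D-1$, the degree bounds hold. Also
$$\hat p\hat B'-\hat p'\hat B=(pB'-p'B)/t^3+pB/t^4=\hat p\hat W.$$

For $\ell=4$, apply this step twice. The second application needs $\hat p_0$, $\hat p_1$, $\hat B_0=B_1-c_0p_2$ and $\hat B_1+\hat W_0=2B_2+W_1-c_0p_3$ to vanish. All of them lie in $K_4$. ∎

**Lemma 2** *In $R/J$,*
$$K_2B_0\subset(p_0),\qquad K_2W_0\subset(p_0,B_0),\qquad K_4C_0\subset(p_0,B_0,W_0).$$

**Proof:** We first show that the following polynomials vanish over $R/J$:
$$E^{(0)}=B^2-pC,\qquad E^{(1)}=pB'-p'B-pW,\qquad E^{(2)}=pC'-p'C-2BW,$$
$$E^{(3)}=BC'-B'C-CW,\qquad E^{(4)}=(B')^2-p'C'-W^2.$$
Let $e^{(i)}$ be the same expressions with $\beta,\gamma,\omega$ in place of $B,C,W$. Each has negative degree by (C1). Substituting $B=\beta+pf$, $C=\gamma+2\beta f+pf^2$ and $W=\omega+pf'$ gives
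$$E^{(0)}=e^{(0)},\qquad E^{(1)}=e^{(1)},\qquad E^{(2)}=e^{(2)}+2fe^{(1)},$$
$$E^{(3)}=e^{(3)}+fe^{(2)}+f^2e^{(1)}+2f'e^{(0)},\qquad E^{(4)}=e^{(4)}+2f'e^{(1)}.$$
A polynomial of negative degree is zero, so $E^{(i)}=e^{(i)}=0$ for $i=0,\dots,4$ in turn. We now read off coefficients.

*Modulo $p_0$.* The coefficients $E^{(0)}_0,E^{(1)}_0,E^{(0)}_1,E^{(2)}_0$ give
$$B_0^2=0,\qquad p_1B_0=0,\qquad 2B_0B_1=p_1C_0=-2B_0W_0.$$
This proves the first inclusion.

*Modulo $p_0,B_0$.* The coefficients $E^{(1)}_1,E^{(4)}_0,E^{(0)}_2,E^{(2)}_1$ give
$$p_1W_0=0,\qquad W_0^2=B_1^2-p_1C_1=p_2C_0=-B_1W_0.$$
This proves the second inclusion.

*Modulo $p_0,B_0,W_0$.* We already have $p_1C_0=p_2C_0=0$. The coefficients $E^{(0)}_3,E^{(4)}_1$ give
$$p_3C_0=2B_1B_2-p_1C_2-p_2C_1=0.$$
Finally, $E^{(3)}_0$ and $E^{(3)}_1$ give $B_1C_0=0$ and $(2B_2+W_1)C_0=0$. ∎

The next lemma plays the same role for multipliers that do not involve $\mathbf p$.

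**Lemma 3** *In $R/J$,*
$$\mathfrak h_n(c_0,\dots,c_D)\,p_0=0,\qquad\mathfrak h_{n-1}(c_1,\dots,c_D)\,B_0\subset(p_0),$$
$$\mathfrak h_{n-1}(c_1,\dots,c_D)\,W_0\subset(p_0,B_0),\qquad\mathfrak h_{n-2}(c_2,\dots,c_D)\,C_0\subset(p_0,B_0,W_0).$$

**Proof:** Introduce new variables $c_{-1},c_{-2}$, and extend $L$ and $\Theta$ to the exponents $-1,-2$. The elements of $R$ already defined keep their meaning. Let $\Lambda=\mathbb R[c_0,\dots,c_D]$, and let $U$ be the free $\Lambda$-module with basis
$$p_0,\dots,p_d,\quad p_0c_{-1},\quad p_1c_{-1},\quad p_0c_{-2},\quad p_0c_{-1}^2.$$
Define a $\Lambda$-linear map $\Phi:U\to R/J$ by sending these elements to
$$p_0,\dots,p_d,\quad-B_0,\quad W_0-B_1,\quad-W_0,\quad C_0.$$

*Step 1: elements of $\ker\Phi$.* The kernel contains
$$L(x^{-1}p)=p_0c_{-1}+B_0,\qquad L(x^{-2}p)=p_0c_{-2}+p_1c_{-1}+B_1,\qquad L(p')=b_{-1},$$
$$L(x^{-2}p-x^{-1}p')=p_0c_{-2}+W_0,\qquad\Theta(-1,0)=C_0-p_0c_{-1}^2.$$
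Put $\rho=(2n+1)p-tp'$. We claim that the kernel also contains
$$L(x^k\rho)\quad\text{and}\quad\Theta(k,m)\qquad(-2\le k\le D-2n,\ 1\le m\le D+1).\tag{7}$$
For $k\ge0$ this follows from (3) and (5). Here $D-2n\le\delta+1$, with equality only if $d=2n+1$, in which case $L(x^{\delta+1}\rho)$ is the last element of (3).

For $k<0$, the claim for $L(x^k\rho)$ follows from the list above. For $\Theta$, use
$$\operatorname{Bez}(tg,h)-\operatorname{Bez}(g,th)=g(x)h(y)+g(y)h(x),$$
which gives $\Theta(k,m)=\Theta(k+1,m-1)-2c_{m-1}L(x^kp)$. One or two applications reduce $\Theta(k,m)$ to $\Theta(-1,0)$ or to some $\Theta(0,m')$ with $0\le m'\le D$.

*Step 2: a residue identity.* Take auxiliary variables $x_0,\dots,x_n$ with Vandermonde determinant $V$. Let $V_i$ and $V_{ij}$ be the Vandermonde determinants with the indicated variables omitted. Put $q=\prod_l(t-x_l)$ and $q_{ij}=\prod_{l\ne i,j}(t-x_l)$.

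Since $\deg p\le2n+1$, the residues of $p/(tq^2)$ at its finite poles sum to zero. The residue at $0$ is $p_0/(x_0\cdots x_n)^2$. The residue at $x_i$ is
$$-\frac{V_i^2}{V^2x_i^2}\Big(\rho(x_i)+2p(x_i)\sum_{j\ne i}\frac{x_j}{x_i-x_j}\Big).$$
Using $V_i^2=V_{ij}^2q_{ij}(x_j)^2$, we obtain
$$\frac{p_0V^2}{(x_0\cdots x_n)^2}=\sum_iV_i^2x_i^{-2}\rho(x_i)+2\sum_{i<j}V_{ij}^2\operatorname{Bez}(t^{-2}p,\,tq_{ij}^2)(x_i,x_j).\tag{8}$$

*Step 3: minors.* Let $M=\det(c_{i+j_k})_{i,k=0}^n$, where $-2\le j_0<\dots<j_n\le D-n$. Expanding both determinants gives Andréief's formula
$$(n+1)!\,M=L\big(\det(x_l^i)\det(x_l^{j_k})\big)=L\Big(\frac{\sigma V^2}{(x_0\cdots x_n)^2}\Big).$$
Here $\sigma=\det(x_l^{j_k+2})/V$ is a symmetric polynomial of degree at most $D-2n+2$ in each variable.

Multiply (8) by $\sigma$ and apply $L$. In each summand, the variables other than $x_i$ (respectively $x_i,x_j$) have exponents between $0$ and $D$, so they contribute factors in $\Lambda$. If $\sigma=\sum\sigma_{kl}x_i^kx_j^l$, symmetry gives
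$$\sigma\operatorname{Bez}(g,h)=\sum\sigma_{kl}\operatorname{Bez}(t^kg,t^lh).$$
Hence $p_0M$ is a $\Lambda$-linear combination of the elements (7), and $\Phi(p_0M)=0$.

The variable $c_{-2}$ can occur in the matrix only in row $0$ of the column $j=-2$. The variable $c_{-1}$ can occur only in row $1$ of that column and in row $0$ of the column $j=-1$. Therefore $M=m_0+m_1c_{-1}+m_2c_{-2}+m_3c_{-1}^2$ with $m_i\in\Lambda$, and
$$m_0p_0-m_1B_0-m_2W_0+m_3C_0=0\quad\text{in }R/J.$$
There are four choices for the set of negative column indices.

- With none, $M=m_0$ runs through the generators of $\mathfrak h_n(c_0,\dots,c_D)$.
- With only $-1$, we have $m_2=m_3=0$, and $m_1$ runs through the generators of $\mathfrak h_{n-1}(c_1,\dots,c_D)$.
- With only $-2$, we have $m_3=0$, and $m_2$ runs through those same generators.
- With both, $-m_3$ runs through the generators of $\mathfrak h_{n-2}(c_2,\dots,c_D)$. It equals $1$ if $n=1$.

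These cases give the four assertions. ∎

**Lemma 4**

1. *$Y_1\subset X$, $Y_2\subset\overline X$ and $Y_4\subset\overline{Y_2}$.*
2. *$K_1$ vanishes on $Y_1$; $p_0,B_0$ vanish on $Y_2$; and $p_0,B_0,W_0$ vanish on $Y_4$.*
3. *$W_0$ is generically nonzero on $Y_2$, and $C_0$ is generically nonzero on $Y_4$.*
4. *If $g_0p_0+g_1B_0\in I$, then $g_1$ vanishes on $Y_2$.*

**Proof:** Clearly $Y_1\subset X$. A point of $Y_2$ whose parameters $t_j$ are nonzero has the form
$$p=t^2\hat p,\qquad\mathbf c=\sum_j(\lambda_j/t_j)\mathbf c(t_j)+\mu\,\mathbf c(0),$$
with $\mu$ arbitrary. Such points lie in $X$ and are dense in $Y_2$. Applying this to $(d-2,D-1)$ gives $Y_4\subset\overline{Y_2}$.

On $Y_1$, Proposition 3 shows that $t$ divides $B,C,W$. By (2), on $Y_2$ we have $B_0=\hat a_0$, and on $Y_4$ we have $B_0=\hat a_1$ and $W_0=-\hat b_0-3\hat a_0$. These vanish by (3) and Proposition 3.

For part 3, the free coordinate $c_0$ has coefficient $-p_2$ in $W_0$, and $c_1^2$ has coefficient $p_4$ in $C_0$. In each case this is $\pm\hat p_0$, which is generically nonzero.

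For part 4, replace $t^2$ by $(t-\epsilon)^2$ and $\mathbf c(0)$ by $\mathbf c(\epsilon)$ in the displayed point. The new point lies in $X$. There $p_0=\epsilon^2\hat p_0$ and, by Proposition 3, $B_0=-\epsilon\mu\hat p_0+O(\epsilon^2)$. Divide $g_0p_0+g_1B_0=0$ by $\epsilon$ and let $\epsilon\to0$. This gives $g_1\mu\hat p_0=0$, so $g_1$ vanishes on a dense subset of $Y_2$. ∎

**Proof of Theorem 2:** We use induction on $d$ and, for fixed $d,D$, on $u$. If $d\le1$, then $X=\{\mathbf c=0\}$, and the forms (3) span all the products $p_ic_j$.

Let $d\ge2$. Suppose that a bihomogeneous $g$ vanishes on $Y_\ell$, where $\ell\le d$. Set $p_0,\dots,p_{\ell-1}$ to zero and expand in the free coordinates. The coefficients lie in $I_{d-\ell,D-s}$. If $g$ has positive degree in $\mathbf p$, induction and Lemma 1 give $g\in J+K_\ell$. If it has degree zero in $\mathbf p$ and $\ell\in\{2,4\}$, Proposition 2 gives $g\in\mathfrak h_{n-s}(c_s,\dots,c_D)$. Lemmas 2 and 3 therefore yield
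$$g|_{Y_4}=0\ \Longrightarrow\ gC_0\in J+(p_0,B_0,W_0),\tag{9}$$
$$g|_{Y_2}=0\ \Longrightarrow\ gW_0\in J+(p_0,B_0)\ \text{ and }\ gB_0\in J+(p_0).\tag{10}$$
For $d<4$, (9) holds for all $g$, by Lemma 3 with $\mathfrak h_{-1}=R$.

Now let $G\in I$ have bidegree $(u,v)$ with $u\ge1$. By Lemma 4, both $G$ and $J$ vanish on every $Y_\ell$.

*Step 1.* Since $G$ vanishes on $Y_1$,
$$G\equiv g_0p_0+g_1B_0+g_2W_0+g_3C_0\pmod J.$$
Here, and after each change below, we take the $g_i$ bihomogeneous of degree $u-1$ in $\mathbf p$.

*Step 2.* On $Y_4$ we get $g_3C_0=0$, so $g_3$ vanishes there. By (9) we may change $g_0,g_1,g_2$ and assume $g_3=0$.

*Step 3.* On $Y_2$ we now get $g_2W_0=0$, so $g_2$ vanishes there. By (10) we may assume $g_2=0$.

*Step 4.* By part 4 of Lemma 4, $g_1$ vanishes on $Y_2$. By (10) we may assume $g_1=0$.

*Step 5.* Now $g_0p_0\in I$, so $g_0\in I$. If $u\ge2$, then $g_0\in J$ by induction on $u$. If $u=1$, then $g_0p_0\in J$ by Proposition 2 and Lemma 3. In both cases $G\in J$. ∎

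**Proof of Theorem 1:** Let $d=D=2n$. Proposition 1 and Theorem 2 give $\mathcal I(\mathcal P_{2n+1})=J$. The forms (3) are the four bilinear forms listed.

By (4), $T_{-1}=-\Theta(0,0)$ and $T_m=-\Theta(1,m)$ for $0\le m\le2n+1$. By (5), these account for all the conditions on $\gamma$.

By (6), the remaining generators may be taken to be $Q_2,\dots,Q_d$. Those with index $d$ or $d-1$ are redundant, since
$$Q_d=p_d(d\,a_0-b_0),\qquad Q_{d-1}=p_{d-1}\big((d-1)a_0-b_0\big)+p_d(d\,a_1-b_1).\qquad\blacksquare$$

## 3 The Number of Optimality Constraints

Let $N(u,v)$ be the dimension of the space of optimality constraints of bidegree $(u,v)$ for $\mathcal P_{2n+1}$. It is zero if $u=0$ or $v=0$.

**Theorem 3** *For $n,u,v\ge1$,*
$$N(u,v)=\binom{2n+u}{u}\binom{2n+v}{v}-\sum_{r=1}^n\binom{2n-2r+u}{u}\sum_{i=0}^r\binom{2u+1}{r-i}\binom{2n-r+1}{i}\binom{v+i-1}{r+i-1}.$$

**Proof:** For $D\ge d$, let $H^u_{d,D}=\sum_v\dim(R/I_{d,D})_{u,v}\,y^v$, and let it be zero if $d<0$. Put $\eta=y/(1-y)$.

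For $d\ge2$ and $u\ge1$, filter $R/I$ by
$$0\subset(p_0)\subset(p_0,B_0)\subset(p_0,B_0,W_0)\subset K_1\subset R/I.$$
By Lemma 4, (9) and (10), the first four successive quotients are the coordinate rings of $X,Y_2,Y_2,Y_4$, shifted by the bidegrees $(1,0),(1,1),(1,1),(1,2)$. In positive $\mathbf p$-degree the last quotient is the coordinate ring of $Y_1$, by Lemma 4 and the argument for Step 1. Thus
$$H^u_{d,D}=H^{u-1}_{d,D}+2\eta H^{u-1}_{d-2,D-1}+\eta^2H^{u-1}_{d-4,D-2}+H^u_{d-1,D}.\tag{11}$$

Write $[z^r]$ for the coefficient of $z^r$, and define
$$\Gamma_r(D,u)=\eta^r\,[z^r]\,(1+z)^{2u+1}\Big(1+\frac z{1-y}\Big)^{D-r+1},$$
with $\Gamma_r=0$ for $r<0$. We claim that
$$H^u_{d,D}=\sum_{r=0}^{\lfloor d/2\rfloor}\binom{d-2r+u}{u}\Gamma_r(D,u).\tag{12}$$
Splitting off a factor $(1+z)^2$ gives
$$\Gamma_r(D,u)=\Gamma_r(D,u-1)+2\eta\,\Gamma_{r-1}(D-1,u-1)+\eta^2\Gamma_{r-2}(D-2,u-1).$$
Together with Pascal's rule, this shows that the right side of (12) satisfies (11). It remains to check the initial values.

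For $d\le1$, both sides equal $\binom{d+u}u$. For $u=0$, let $S_r$ be the Taylor polynomial of degree $r$ of $(1-y)^{-(D-2r+1)}$. For $1\le r\le n$, comparing coefficients gives
$$S_r-(1-y)^2S_{r-1}=\binom{D-r+2}ry^r-\binom{D-r+1}{r-1}y^{r+1}=(1-y)^{2r}\Gamma_r(D,0).$$
So the sum in (12) telescopes to $S_n/(1-y)^{2n}$, which is $H^0_{d,D}$ by Proposition 2. This proves (12).

The theorem follows by setting $d=D=2n$ and taking the coefficient of $y^v$. ∎

**Corollary 1** *Let $n\ge2$. The $4n+4$ generators in Theorem 1 form a minimal generating set. Modulo multiples of the bilinear constraints, the $2n+3$ listed cubics $T_m$ are a basis of the cubic constraints of Type I, and the $2n-3$ listed cubics $Q_m$ are a basis of those of Type II.*

**Proof:** Theorem 3 gives
$$N(1,1)=4,\qquad N(1,2)=10n+7,\qquad N(2,1)=10n+1.$$
By Theorem 1, these spaces are spanned by $4$, by $4(2n+1)+(2n+3)$ and by $4(2n+1)+(2n-3)$ elements, respectively. These spanning sets are therefore bases. ∎

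**Remark 1** The Type I statement proves the conjectured extension of [10, Proposition 9]. The Type II statement contradicts [10, Proposition 10] for $n=2,3$, as well as its conjectured extension.

This can be checked without Theorem 2. The $Q_m$ are valid constraints by Propositions 1 and 3 and formula (6). Fix $2\le m\le 2n-2$, take $p=1+t^{2n}$, and let $c_{2n-m}=1$ be the only nonzero entry of $\mathbf c$. All four bilinear forms vanish at this point, while $Q_m=2n$. So $Q_m$ is not in the ideal they generate. The smallest example, for $n=2$, is
$$Q_2=2p_0p_2c_0+(3p_0p_3+p_1p_2)c_1+(4p_0p_4+2p_1p_3)c_2+3p_1p_4c_3.$$

## 4 Polynomials on a Half-Line or a Finite Interval

On a half-line, roots at $0$ and at infinity may be simple. We deal with infinity first. Let $J^+_{d,D}$ be the ideal defined by (C1) alone, and put
$$X^+_{d,D}=X_{d,D}\cup\{(\mathbf p,\mathbf c+\nu\mathbf e):p_d=0,\ (\mathbf p,\mathbf c)\in X_{d-1,D},\ \nu\in\mathbb R\}.$$
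The second set is empty if $d=0$. Define $I^+$ and $Y_\ell^+$ from $X^+$ as before.

**Proposition 4** *We have $J^+\subset I^+$. For $D\ge d$, the two ideals agree in positive $\mathbf p$-degree. For $d\ge2$ and $D\ge d-1$, every bihomogeneous polynomial of positive $\mathbf p$-degree that vanishes on $Y_1^+\cup Y_2^+$ lies in $J^++(p_0,B_0)$.*

**Proof:** We check each ingredient of the proof of Theorem 2.

*Proposition 3.* On the new families take the same $F$. Now $\deg p\le d-1$ and $F-f=O(t^{-D-1})$, so $(pF,pF^2,pF')$ satisfies (C1). Hence $J^+\subset I^+$, and the formulas for $B,C,W$ remain valid.

*Lemmas 1, 2 and 4.* The constructions in Lemma 1 carry (C1) to (C1), and Lemma 2 uses only (C1). The proof of Lemma 4 applies with the term $\nu\mathbf e$ carried along. The bilinear forms it uses come from (C1), because $\hat\delta\ge0$ for $\ell=2$ and $\hat\delta\ge1$ for $\ell=4$.

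*Proposition 2.* Put $D^+=\delta+2n$. For $D\ge d$, the part of $I^+$ of $\mathbf p$-degree zero is generated by $\mathfrak h_n(c_0,\dots,c_{D^+})$. For even $d$, this holds because $\nu\mathbf e$ is a limit of multiples of vectors $\mathbf c(t)$. For odd $d$, it holds because the new families leave $c_D$ free.

*Lemma 3.* It holds over $R/J^+$ with $c_{D^+}$ as the last variable of each Hankel ideal. Restricting the columns to $j_n\le D^+-n$ restricts (7) to $k\le\delta$. Neither the last form in (3) nor the case $k+m=D+\delta+2$ of (5) is then needed.

*Initial cases.* The case $d=0$ is unchanged. For $d=1\le D$ we have $I^+=(c_0,\dots,c_{D-1},p_1c_D)$. The ideal $J^+$ contains all $p_1c_j$, and all $p_0c_j$ with $j<D$.

The induction of Theorem 2 now proves the second assertion. For $D\ge d-1$, all the smaller pairs $(d-\ell,D-s)$ have $\hat\delta\ge0$, so Steps 1–3 are still available. They use only the vanishing of $G$ on $Y_1^+$, on $Y_2^+$ and on $Y_4^+\subset\overline{Y_2^+}$. This proves the last assertion. ∎

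**Theorem 4** *Let $d=D\ge1$. The ideal of optimality constraints for the cone of polynomials of degree at most $d$ that are nonnegative on $[0,\infty)$ is generated by*
$$a_0,\quad b_0,\qquad T_0,\dots,T_d,\qquad Q_1,\dots,Q_{d-1}.$$

**Proof:** Apply Proposition 4 with parameters $(d+1,d)$ to $\tilde p=tp$. Tildes mark expressions formed from $\tilde p$.

The dual cone is generated by $\mathbf e$ and the vectors $\mathbf c(t)$, $t\ge0$; see [7]. Consider a complementary pair with $p\ne0$ and a representation of $\mathbf c$ by these generators. Each positive point used is a multiple root of $p$. The vector $\mathbf e$ can be used only if $p_d=0$, and $\mathbf c(0)$ only if $p_0=0$. Thus $(\tilde p,\mathbf c)$ lies in $Y_2^+$ if $\mathbf c(0)$ is used, and in $Y_1^+$ otherwise.

Conversely, each family of $Y_1^+$ and $Y_2^+$ gives complementary pairs on an open set of parameters. Take $t_j,\lambda_j,\nu$ and the coefficients of $h$ positive, and on $Y_2^+$ take $c_0>\sum\lambda_j/t_j$. As in Proposition 1, every constraint also vanishes at $\mathbf p=0$.

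By Proposition 4 and Lemma 4, the ideal of constraints is therefore obtained from $J^+_{d+1,d}+(\tilde B_0)$ by setting $\tilde p_0=0$. By (2)–(6), it is generated by
$$\tilde B_0=a_0,\qquad\tilde b_{-1}=a_0+b_0,\qquad\tilde\Theta(0,m)=-T_m\quad(0\le m\le d),$$
$$\tilde Q_{k+2}=Q_k+p_k(b_0-k\,a_0)\quad(0\le k\le d-1).$$
Since $Q_0=0$, the theorem follows. ∎

If an invertible linear map $A$ sends $\mathcal K$ onto $\mathcal K'$, then $(\mathbf p,\mathbf c)\mapsto(A\mathbf p,A^{-T}\mathbf c)$ sends $\mathcal C(\mathcal K)$ onto $\mathcal C(\mathcal K')$. It identifies the two ideals and preserves bidegrees; compare [11] for the bilinear case. For $\xi<\zeta$, the map
$$p\mapsto(1+t)^d\,p\Big(\frac{\xi+\zeta t}{1+t}\Big)$$
is such an isomorphism from the cone for $[\xi,\zeta]$ to the cone for $[0,\infty)$. This gives the following.

**Corollary 2** *For polynomials of degree at most $d\ge1$ that are nonnegative on a finite interval of positive length, two bilinear forms and $2d$ cubics generate all optimality constraints.*

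We do not claim that these generating sets are minimal.

## 5 Trigonometric Polynomials

Let $\mathcal{TP}_{2n+1}$ be the cone of nonnegative trigonometric polynomials of degree at most $n$.

**Theorem 5** *For $n,u,v\ge1$, the space of optimality constraints of bidegree $(u,v)$ for $\mathcal{TP}_{2n+1}$ has dimension $N(u,v)$. For $n\ge2$, the ideal $\mathcal I(\mathcal{TP}_{2n+1})$ is minimally generated by four bilinear forms, $2n+3$ cubics of Type I and $2n-3$ cubics of Type II.*

**Proof:** The half-angle substitution $p(\theta)\mapsto(1+t^2)^np(2\arctan t)$ is an injective linear map into the polynomials of degree at most $2n$. Both spaces have dimension $2n+1$, so it is bijective. It preserves nonnegativity in both directions, and hence maps $\mathcal{TP}_{2n+1}$ onto $\mathcal P_{2n+1}$. Now apply Theorem 3 and Corollary 1. ∎

For $n\ge2$, the count of $2n+3$ cubics in [10, Remark 6] therefore covers Type I only. The full count is $4n$.

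## References

[1] Buchweitz, R.-O., W. Ebeling and H.-C. Graf von Bothmer. 2009. Low-dimensional singularities with free divisors as discriminants. J. Algebraic Geom. 18, 371–406.

[2] Conca, A., M. Mostafazadehfard, A. K. Singh and M. Varbaro. 2018. Hankel determinantal rings have rational singularities. Adv. Math. 335, 111–129.

[3] D'Andrea, C. and J. Chipalkatti. 2007. On the Jacobian ideal of the binary discriminant (with an appendix by A. Abdesselam). Collect. Math. 58, 155–180.

[4] Eisenbud, D. 1988. Linear sections of determinantal varieties. Amer. J. Math. 110, 541–575.

[5] Gowda, M. S. and J. Tao. 2014. On the bilinearity rank of a proper cone and Lyapunov-like transformations. Math. Programming 147, 155–170.

[6] Hochster, M. and J. A. Eagon. 1971. Cohen–Macaulay rings, invariant theory, and the generic perfection of determinantal loci. Amer. J. Math. 93, 1020–1058.

[7] Karlin, S. and W. J. Studden. 1966. Tchebycheff Systems: With Applications in Analysis and Statistics. Wiley Interscience, New York.

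[8] Laumon, G. 1988. Un analogue global du cône nilpotent. Duke Math. J. 57, 647–671.

[9] Lee, H. and B. Sturmfels. 2016. Duality of multiple root loci. J. Algebra 446, 499–526.

[10] Rudolf, G., N. Noyan and F. Alizadeh. 2005. Optimality constraints for the cone of positive polynomials. RUTCOR Research Report RRR 1-2005.

[11] Rudolf, G., N. Noyan, D. Papp and F. Alizadeh. 2011. Bilinear optimality constraints for the cone of positive polynomials. Math. Programming 129, 5–31.
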